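\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{Evolution of Measures under Tame Moving Constraints:\\ Optimal Rates for Regularization and Time Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines how fast two standard approximations converge to a probability measure transported by a drift inside a Lipschitz moving convex set. For the Moreau-Yosida regularization with parameter $\lambda$, Chhatoi, Tanwani and Henrion bounded the $1$-Wasserstein error by $O(\sqrt\lambda)$. We prove the bound $O(\lambda)$, in every Wasserstein metric, for all systems in their class whose data are semialgebraic or, more generally, definable in an o-minimal structure. No boundary smoothness, interior point or constraint qualification is required, and the order is exact whenever the constraint exerts a force. For drifts that are only $\alpha$-H\"older in time, with $\alpha\neq1/2$, we obtain the order $\min\{1,1/2+\alpha\}$. For the time-stepping scheme, we prove order one for definable data. The proofs rest on a geometric estimate: along any Lipschitz curve, the graph of a definable moving convex set is on average convex up to second order. Planar examples show that the exponents are optimal, and that no exponent above $1/2$ holds for arbitrary Lipschitz moving sets.
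\end{abstract}

\begin{keyword}
Nonsmooth dynamical systems \sep Sweeping processes \sep Optimal transport \sep O-minimal structures.
\end{keyword}
\end{frontmatter}

\section{Introduction}

When the initial state of a constrained system is uncertain, one has to propagate a probability measure through discontinuous dynamics. In computations, these dynamics are usually replaced by a stiff differential equation or by a sequence of projections. The order of the resulting error decides how stiff the equation must be, or how many projections are needed. We study this order for the perturbed sweeping process
\begin{equation}\label{eq:sys}
\dot x(t)\in f(t,x(t))-\cN_{S(t)}(x(t)),\qquad x(0)\sim\mu_0,
\end{equation}
where $S(t)\subset\R^n$ is closed and convex, and $\cN_{S(t)}$ is its normal cone.

For single trajectories, both approximations go back to Moreau; see \citet{Mor77} and the survey of \citet{NT19}. Measure solutions were constructed by \citet{DMS16} for $f=0$, and systems with drift were studied by \citet{MP20} and \citet{STH23}. Our starting point is the work of \citet{CTH24}. Their Theorem~2 bounds the $W_1$ error of the regularization by a multiple of $\sqrt\lambda$, and their Theorem~3 gives convergence of the time-stepping scheme without a rate. The exponent $1/2$ is what monotonicity of the normal cone provides. It also appears in Moreau's discretization estimates, and in those of \citet{BV13} for smooth inequality constraints.

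Better estimates are known in special situations. Implicit schemes have order one for a time-independent convex potential and sufficiently regular forcing \citep{Rul96,Sav96,NSV00,BS02}. This covers a fixed set and, after a change of variables, its smooth translations. Lipschitz stability results are available for polyhedra with fixed normals \citep{DI91,KV03} and for smooth convex bodies \citep{BKS04}. These results do not cover general deformations, in which corners and faces appear, merge or collapse. For semialgebraic moving sets, \citet{DD17} proved that bounded trajectories have finite length, but we know of no approximation order above $1/2$ for this class. It is the natural class for the moment-SOS computations of \citet{STH23} and \citet{CTH24}.

The main contribution of this article is to show that the regularization has order exactly one for all semialgebraic data, and more generally for all definable data (Theorem~\ref{thm:reg}). The argument has a geometric part and an analytic part.

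The geometric part measures how far a chord of the graph of $S$, of size $r$, can leave that graph. This defect may be of order $r$ at some points. We show that its integral along any Lipschitz curve is $O(r^2)$ (Theorem~\ref{thm:tame}). The difficulty is that trajectories of \eqref{eq:sys} need not be definable. We overcome it with a principle that transfers integral bounds from definable curves to arbitrary Lipschitz curves, using the quasi-convex decomposition of \citet{KP06}.

The analytic part compares the regularized trajectory with the exact one, corrected by an average of past constraint forces. It also gives the optimal order for drifts that are H\"older continuous in time. A discrete argument based on the same defect gives order one for time stepping (Theorem~\ref{thm:disc}).

Finally, examples show that these exponents cannot be raised. They also show that some hypothesis beyond those of \citet{CTH24} is needed to go past the exponent $1/2$.

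\section{Preliminaries and Overview}

\subsection{Measure Evolution}

We keep the two standing hypotheses of \citet{CTH24}.

\begin{assume}\label{a:f}
The map $f:[0,T]\times\R^n\to\R^n$ is measurable in $t$ and $L_f$-Lipschitz in $x$, and $|f(t,x)|\le L_f(1+|x|)$.
\end{assume}

\begin{assume}\label{a:S}
The sets $S(t)$, $t\in[0,T]$, are nonempty, closed and convex, and their Hausdorff distances satisfy $d_H(S(t),S(s))\le L_s|t-s|$.
\end{assume}

For each $x_0\in S(0)$, system \eqref{eq:sys} then has a unique absolutely continuous solution $x(t)=X_t(x_0)$, which depends continuously on $x_0$ \citep{ET06,BT20}. We set $\mu_t:={X_t}_\#\mu_0$ and denote the constraint force by
\[
\xi(t):=f(t,x(t))-\dot x(t)\in\cN_{S(t)}(x(t)).
\]
We extend $S$ and $x$ to $\R$ by their endpoint values, and $f$ and $\xi$ by zero. We also set $\xi=0$ on the null set where \eqref{eq:sys} fails.

The projection onto $S(t)$ is $P_{S(t)}$, and $\Var(u;J)$ is the pointwise total variation of $u$ on $J$. For $p\in[1,\infty)$, $W_p$ is the Wasserstein distance of order $p$, and
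\[
m_p(\mu_0):=\Big(\int(1+|x_0|)^p\dd\mu_0(x_0)\Big)^{1/p}.
\]
If $Z$ is convex, $z,z_0\in Z$, $v\in\R^n$ and $R\in(0,\infty]$, then moving $z$ towards $z_0$ gives
\begin{equation}\label{eq:local}
\ip{v}{z-z_0}\le\Big(1+\frac{|z-z_0|}{R}\Big)\sup_{z'\in Z,\ |z'-z_0|\le R}\ip{v}{z'-z_0}.
\end{equation}

\subsection{Regularization and Time Stepping}

The Moreau-Yosida regularization of \eqref{eq:sys} is
\begin{equation}\label{eq:MY}
\dot y=f(t,y)-\eta,\qquad \eta:=\frac{y-P_{S(t)}y}{\lambda},\qquad y(0)=x_0.
\end{equation}
We write $\mu_t^\lambda$ for the law of $y(t)$ when $x_0\sim\mu_0$. With $\tau=T/N$ and $t_k=k\tau$, the time-stepping scheme is
\begin{equation}\label{eq:step}
x_{k+1}=P_{S(t_{k+1})}\big(x_k+\tau f(t_k,x_k)\big),
\end{equation}
and $\mu_k^\tau$ is the law of $x_k$. Trajectories with the same initial point define a coupling. Hence a bound $\varepsilon(1+|x_0|)$ on their distance implies the bound $\varepsilon\,m_p(\mu_0)$ in $W_p$.

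\subsection{Definable Sets}

We fix an o-minimal structure on the real field \citep{vdD98}. A map is \emph{definable} if its graph is, and a family is definable if it is so jointly in its variables and its finitely many real parameters. The reader may take ``definable'' to mean ``semialgebraic''. Larger structures also contain the exponential and the restrictions of analytic functions to compact boxes. Objects obtained from definable data by first-order formulas, such as suprema, distances and derivatives, are definable, and hence Borel. We use the following three results.

\begin{enumerate}
\item[(D1)] \emph{Choice.} A definable family of nonempty sets has a definable selection.
\item[(D2)] \emph{Uniform finiteness and monotonicity.} In a definable family of subsets of $\R$, each member is a union of a uniformly bounded number of points and intervals. In a definable family of maps from intervals to $\R^m$, each member is $C^1$ with monotone coordinates on the intervals left after removing a uniformly bounded number of points. In particular, a uniformly bounded definable family has uniformly bounded variation.
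\item[(D3)] \emph{Quasi-convex decomposition.} For a definable family of sets $E_a\subset\R^m$, there are constants $N_0$ and $\kappa$ such that each $E_a$ is a union of at most $N_0$ pieces with this property: any two points $P,P'$ of a piece are joined within it by a curve of length at most $\kappa|P-P'|$.
\end{enumerate}
For (D1) and (D2), see \citet[Chapters 3, 6 and 7]{vdD98}. For (D3), see \citet{KP06}, and also \citet{KC07}.

\section{Convexity Defect of the Graph}

In this section we introduce the two conditions used in the error analysis, and we prove that definable data satisfy them.

\subsection{Chords of a Moving Set}

Consider a chord with endpoints $(s_i,z_i)$, where $z_i\in S(s_i)$ for $i=0,1$. We call it \emph{admissible for} $(t,x,r)$ if $|s_i-t|\le r$ and $|z_i-x|\le r$. Define
\[
\Delta_S(t,x,r):=\sup\big\{\dist(\bar z,S(\bar s)):(\bar s,\bar z)\text{ lies on an admissible chord}\big\},
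\]
with $\sup\emptyset=0$. This function is upper semicontinuous. Since $\dist(\cdot,S(\bar s))$ is convex, Assumption~\ref{a:S} gives
\begin{equation}\label{eq:trivial}
\Delta_S(t,x,r)\le 2L_sr.
\end{equation}
If $(\bar s,\bar z)$ lies on an admissible chord, $z\in S(\bar s)$ and $v\in\cN_{S(\bar s)}(z)$, then
\begin{equation}\label{eq:chord}
\ip{v}{\bar z-z}\le|v|\,\Delta_S(t,x,r).
\end{equation}

The parameter $\rho$ in the next two assumptions serves only to handle initial measures with unbounded support.

\begin{assume}\label{a:defect}
For every $K>0$ there is $C_K$ such that
\[
\int_0^T\Delta_{S/\rho}(t,\gamma(t),r)\dd t\le C_Kr^2
\]
for all $\rho\ge1$, all $r>0$ and all $K$-Lipschitz curves $\gamma:[0,T]\to\R^n$.
\end{assume}

\begin{assume}\label{a:time}
There is $H$ such that one of the following holds.
\begin{enumerate}
\item[(a)] For each $\rho\ge1$, the variation of $t\mapsto f(t,\cdot)$ on $[0,T]$, in the supremum norm over $\{|x|\le\rho\}$, is at most $H\rho$. We then set $\sigma:=1$.
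\item[(b)] For some $\alpha\in(0,1]\setminus\{1/2\}$, we have $|f(t,x)-f(s,x)|\le H(1+|x|)|t-s|^\alpha$ for all $s,t\in[0,T]$ and all $x$. We then set $\sigma:=\min\{1,1/2+\alpha\}$.
\end{enumerate}
\end{assume}

\begin{remark}
These conditions also hold for many non-definable systems. Every autonomous $f$ satisfies (a). Assumption~\ref{a:defect} holds whenever all chords over $[0,T]$ satisfy
\[
\dist(\bar z,S(\bar s))\le H|s_1-s_0|\big(|s_1-s_0|+|z_1-z_0|\big),
\]
for instance when $S$ is constant or has a convex graph. Indeed, this inequality passes to $S/\rho$ and gives $\Delta_{S/\rho}\le8Hr^2$ for $t\in[r,T-r]$. The remaining times are covered by \eqref{eq:trivial}.
\end{remark}

\subsection{From Definable Curves to Lipschitz Curves}

\begin{proposition}\label{prop:transfer}
Let $F_a:\R\times\R^n\to[0,\infty)$ be a definable family of functions, each of them bounded. Suppose that
\begin{equation}\label{eq:H}
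\sup_{a,b}\int_\R F_a(t,q_b(t))\dd t<\infty
\end{equation}
for every definable family of curves $q_b:\R\to\R^n$ with a common Lipschitz constant. Then, for each $K>0$, the integral $\int_0^TF_a(t,\gamma(t))\dd t$ is bounded uniformly over all $a$ and all $K$-Lipschitz curves $\gamma$, definable or not.
\end{proposition}

\begin{proof}
The proof has four parts. The first two draw consequences from \eqref{eq:H}. The third confines the large values of the integrand to neighborhoods of boundedly many times, and the fourth integrates around those times.

\emph{(1) Slow parts of definable maps.} For any definable family of maps $q_b$ from bounded intervals to $\R^n$, and any $V>0$,
\begin{equation}\label{eq:slow}
\sup_{a,b}\int_{\{|\dot q_b|\le V\}}F_a(t,q_b(t))\dd t<\infty.
\end{equation}
Indeed, by (D2) the domain of integration is, up to finitely many points, a union of boundedly many open intervals on which $q_b$ is $V$-Lipschitz. All $V$-Lipschitz restrictions of the $q_b$ to open intervals, extended continuously by constants, form a definable family. We apply \eqref{eq:H} to this family.

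\emph{(2) Superlevel sets.} For each $\Lambda>0$ there is $c(\Lambda)$ with the following property. Let $J$ be an interval of length $\ell$ and $B$ a closed ball of radius $\Lambda\ell$. If for every $t\in J$ there is $z\in B$ with $F_a(t,z)\ge m$, then
\begin{equation}\label{eq:tube}
m\ell\le c(\Lambda).
\end{equation}
To prove this, use (D1) to select such a point $q(t)$, definably in $(a,J,B,m,t)$. By (D2), $\int_J|\dot q|\le V\ell/2$ for some $V$ that depends only on the family $F$ and on $\Lambda$. Thus $|\dot q|\le V$ on at least half of $J$, and \eqref{eq:slow} bounds $m\ell/2$.

\emph{(3) Location of large values.} Fix $K$, and write $\varphi(t):=F_a(t,\gamma(t))$. We claim that there are $A$ and $N_0$, independent of $a$ and $\gamma$, and a nonempty set $Z\subset[0,T]$ of at most $N_0$ points, such that
\begin{equation}\label{eq:spikes}
\varphi(t)\dist(t,Z)\le2A\qquad\text{for all }t\in[0,T].
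\end{equation}
Apply (D3) to the family
\[
E_{a,A}:=\{(t,z,h):h>0,\ hF_a(t,z)\ge A\},
\]
with $A>0$ among the parameters. The constants $N_0$ and $\kappa$ are then independent of $A$. Put $\Lambda:=\kappa(K+2)$, and fix $A>(\Lambda+1)c(\Lambda)$.

Call two times $s,t$ \emph{separated} if $|t-s|\min\{\varphi(s),\varphi(t)\}\ge A$. Suppose that there are $N_0+1$ pairwise separated times. For two of them, $t_1<t_2$, the points $(t_i,\gamma(t_i),A/\varphi(t_i))$ lie in the same piece of $E_{a,A}$. Let $\ell:=t_2-t_1$. The last coordinates of both points belong to $(0,\ell]$, so the points are joined in $E_{a,A}$ by a curve of length at most $\Lambda\ell$. This curve passes over every $t\in[t_1,t_2]$. Along it, $|z-\gamma(t_1)|\le\Lambda\ell$ and $h\le(\Lambda+1)\ell$, and therefore $F_a\ge A/((\Lambda+1)\ell)$. This contradicts \eqref{eq:tube}.

We now select times recursively. Start with $Q_0=[0,T]$. As long as $Q_{j-1}$ is nonempty, choose $t_j\in Q_{j-1}$ with $\varphi(t_j)\ge\frac12\sup_{Q_{j-1}}\varphi$, and set
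\[
Q_j:=\{t\in Q_{j-1}:\varphi(t)|t-t_j|>2A\}.
\]
For $i<j$ we have $\varphi(t_i)\ge\varphi(t_j)/2$ and $\varphi(t_j)|t_j-t_i|>2A$, so $t_i$ and $t_j$ are separated. The selection thus stops after at most $N_0$ steps, and the selected times satisfy \eqref{eq:spikes}.

\emph{(4) Integration in cones.} For $s\in[0,T]$, $z\in\R^n$ and $t\in[0,T]\setminus\{s\}$, let
\[
\Phi_{a,s,z}(t):=\sup_{|z'-z|\le K|t-s|}\min\Big\{F_a(t,z'),\frac{2A}{|t-s|}\Big\}.
\]
By \eqref{eq:spikes}, $\varphi\le\sum_{s\in Z}\Phi_{a,s,\gamma(s)}$ outside $Z$. It remains to bound $\int_0^T\Phi_{a,s,z}$ uniformly in $(a,s,z)$. By (D1), there is $q(t)$, definable in $(a,s,z,t)$, with $q(s)=z$ and
\[
|q(t)-z|\le K|t-s|,\qquad F_a(t,q(t))\ge\tfrac12\Phi_{a,s,z}(t)\qquad(t\ne s).
\]
The integral of $\Phi_{a,s,z}$ over $\{|\dot q|\le3K\sqrt n\}$ is uniformly bounded by \eqref{eq:slow}.

By (D2), the remaining times are covered, up to finitely many points, by boundedly many open intervals not containing $s$, on each of which one coordinate $q_i$ is $C^1$ with $|\dot q_i|>3K$. Let $|t-s|$ range over $(d_0,d_1)$ on such an interval. Since $q$ stays in the cone, $3K(d_1-d_0)\le K(d_0+d_1)$, that is, $d_1\le2d_0$. The interval therefore contributes at most $2A\log2$.
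\end{proof}

\subsection{Definable Data}

\begin{theorem}\label{thm:tame}
Let Assumptions~\ref{a:f} and~\ref{a:S} hold. If $S$ is definable, it satisfies Assumption~\ref{a:defect}. If $f$ is definable, it satisfies Assumption~\ref{a:time}(a). For fixed $T$, $L_f$ and $L_s$, the constants are uniform over any definable family of such data.
\end{theorem}

The proof needs a variation bound. Its idea, following a definable curve of near-maximizers, is the talweg argument of \citet{Kur98} and \citet{DD17}.

\begin{lemma}\label{lem:var}
Let $B\subset\R^n$ be a closed ball, and let $\psi_a:\R\times B\to\R^m$ be a definable family of maps, bounded by $H$ and $H$-Lipschitz in the second variable. Then the variation of $t\mapsto\psi_a(t,\cdot)$ in the supremum norm is bounded independently of $a$.
\end{lemma}

\begin{proof}
For $\delta>0$, let $\omega(t):=\sup_{|s-t|\le\delta}\|\psi_a(s,\cdot)-\psi_a(t,\cdot)\|_\infty$. Select $b(t)\in B$, definably in $(a,\delta,t)$, such that
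\[
\sup_{|s-t|\le\delta}|\psi_a(s,b(t))-\psi_a(t,b(t))|\ge\omega(t)/2,
\]
and put $\chi(t):=\psi_a(t,b(t))$. The difference above is at most $|\chi(s)-\chi(t)|+H|b(s)-b(t)|$. With $J_t=[t-\delta,t+\delta]$, it follows that
\[
\omega(t)\le2\Var(\chi;J_t)+2H\Var(b;J_t).
\]
For small $\delta$, any given finite partition has a refinement $(s_j)$ with all steps in $[\delta/2,\delta]$. The intervals $J_{s_j}$ and $J_{s_{j+4}}$ have disjoint interiors, so
\[
\sum_j\|\psi_a(s_{j+1},\cdot)-\psi_a(s_j,\cdot)\|_\infty\le8\Var(\chi;\R)+8H\Var(b;\R).
\]
By (D2), the right-hand side is bounded independently of $a$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
If the data range over a definable family, its index is carried below as an additional parameter. The assertion on $f$ is Lemma~\ref{lem:var} applied to $f(t,\rho b)/\rho$, with $|b|\le1$ and $\rho\ge1$.

For $S$, we apply Proposition~\ref{prop:transfer} to $F_{\rho,r}(t,z):=r^{-2}\Delta_{S/\rho}(t,z,r)$. Each of these functions is bounded by \eqref{eq:trivial}, so we only have to verify \eqref{eq:H}. Let $q$ range over a definable family of $V$-Lipschitz curves, and set $\dot q=0$ where the derivative does not exist. Write $S'=S/\rho$ and
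\[
\psi(t,b):=\min\big\{1,\ r^{-1}\dist(q(t)+rb,S'(t))\big\},\qquad|b|\le1+V.
\]
Let $\omega_1(t)$ be the variation of $s\mapsto\psi(s,\cdot)$ on $[t-r,t+r]$ in the supremum norm, and let $\omega_2(t):=\Var(\dot q;[t-r,t+r])$. The corresponding variations over $\R$ are bounded independently of $(\rho,r,q)$, by Lemma~\ref{lem:var} and (D2). Hence
\begin{equation}\label{eq:omega}
\int_\R(\omega_1+\omega_2)\dd t\le Cr.
\end{equation}

Take a point $(\bar s,\bar z)=(1-\theta)(s_0,z_0)+\theta(s_1,z_1)$ on a chord of $S'$ that is admissible for $(t,q(t),r)$. Write $z_i=q(s_i)+rb_i$ and $\bar b=(1-\theta)b_0+\theta b_1$. Then $|b_i|\le1+V$ and $\psi(s_i,b_i)=0$, so $\psi(t,b_i)\le\omega_1(t)$.

Suppose that $\omega_1(t)<1/2$. Convexity of $S'(t)$ gives $\psi(t,\bar b)\le\omega_1(t)$, and hence $\psi(\bar s,\bar b)\le2\omega_1(t)<1$. Moreover,
\[
|\bar z-q(\bar s)-r\bar b|=|(1-\theta)q(s_0)+\theta q(s_1)-q(\bar s)|\le r\omega_2(t).
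\]
Thus $\dist(\bar z,S'(\bar s))\le2r\omega_1(t)+r\omega_2(t)$. If $\omega_1(t)\ge1/2$, we use \eqref{eq:trivial} instead. In both cases,
\[
\Delta_{S'}(t,q(t),r)\le(2+4L_s)\,r\omega_1(t)+r\omega_2(t),
\]
and \eqref{eq:H} follows from \eqref{eq:omega}.
\end{proof}

\section{Functional Regularization}\label{sec:reg}

We can now state the main result.

\begin{theorem}\label{thm:reg}
Let Assumptions~\ref{a:f}--\ref{a:time} hold. There is $C$ such that, for all $\lambda\in(0,1]$, $p\in[1,\infty)$ and probability measures $\mu_0$ on $S(0)$ with $m_p(\mu_0)<\infty$,
\begin{equation}\label{eq:main}
\sup_{t\in[0,T]}W_p(\mu_t,\mu_t^\lambda)\le C\,m_p(\mu_0)\,\lambda^\sigma.
\end{equation}
In particular, \eqref{eq:main} holds with $\sigma=1$ for all definable $f$ and $S$ that satisfy Assumptions~\ref{a:f} and~\ref{a:S}. Moreover,
\begin{equation}\label{eq:lower}
\liminf_{\lambda\to0}\frac1\lambda\int_0^TW_1(\mu_t,\mu_t^\lambda)\dd t\ \ge\ \Xi:=\int\!\!\int_0^T|\xi(t)|\dd t\dd\mu_0(x_0),
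\end{equation}
and if $\Xi=0$, then $\mu_t^\lambda=\mu_t$ for all $t$ and $\lambda$.
\end{theorem}

\begin{remark}
For a definable system, the error in \eqref{eq:main} is therefore either identically zero or of exact order $\lambda$. Semialgebraic data of bounded complexity form a definable family. For them, $C$ depends only on $n$, $T$, $L_f$, $L_s$ and the number and degrees of the defining polynomials. In particular, it does not otherwise depend on the angles between active constraints. For compactly supported $\mu_0$, the error in each moment is also $O(\lambda)$, in place of the $O(\sqrt\lambda)$ obtained by \citet[Section~6.2]{CTH24}.
\end{remark}

We first normalize the initial condition. Let $\rho=1+|x_0|$, and replace $S$, $f$ and $x_0$ by $S/\rho$, $f(t,\rho\,\cdot)/\rho$ and $x_0/\rho$. This divides the solutions of \eqref{eq:sys}, \eqref{eq:MY} and \eqref{eq:step} by $\rho$, and preserves all four assumptions with the same constants. It thus suffices to estimate trajectories with $|x_0|\le1$.

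For these trajectories, \ref{app:bounds} gives a constant $M\ge\max\{1,L_s\}$ that bounds $|x|$, $|\dot x|$, $|\xi|$ and $|g|$, where $g(t):=f(t,x(t))$. From now on, $C$ depends only on $T$ and on the constants in the assumptions.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R;\R^n)$, and $D_\delta u:=u(\cdot+\delta)-u$. Integrating the derivative of the compactly supported function $|D_\delta x|^2$ gives
\begin{equation}\label{eq:sym}
(\dot x(\cdot+\delta),D_\delta x)=(\dot x,D_\delta x).
\end{equation}

The following nonnegative quantity measures how far a past force is from being normal at the present state:
\[
\beta_R(s,\delta):=\sup\big\{\ip{\xi(s)}{z-x(s+\delta)}:z\in S(s+\delta),\ |z-x(s+\delta)|\le R\big\}.
\]
We use three lemmas. The first bounds the error in terms of $\beta_R$, and the other two estimate $\beta_R$.

\begin{lemma}\label{lem:stab}
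Let Assumptions~\ref{a:f} and~\ref{a:S} hold, let $R\in[\lambda,\infty]$, and set
\[
k_\lambda(\delta):=\lambda^{-1}\exp(-\delta/\lambda),\qquad Q:=\int_0^\infty k_\lambda(\delta)\int_0^T\beta_R(s,\delta)\dd s\dd\delta.
\]
Then $\max_{[0,T]}|y-x|\le C(\lambda+\sqrt Q+Q/R)$.
\end{lemma}

\begin{proof}
Define
\[
\zeta(t):=\int_0^\infty k_\lambda(\delta)\xi(t-\delta)\dd\delta,\qquad b(t):=\int_0^\infty k_\lambda(\delta)\beta_R(t-\delta,\delta)\dd\delta.
\]
Then $\zeta(0)=0$, $|\zeta|\le M$, $\lambda\dot\zeta=\xi-\zeta$ and $\int_0^Tb\le Q$. Let $\pi:=P_{S(t)}y$ and $e:=y-x-\lambda\zeta$. We have $e(0)=0$ and
\[
\dot e=f(t,y)-f(t,x)+\zeta-\eta,\qquad e=\pi-x+\lambda(\eta-\zeta).
\]
Since $\eta\in\cN_{S(t)}(\pi)$, we have $\ip{\eta}{\pi-x}\ge0$. Therefore
\[
\frac12\frac{\mathrm d}{\mathrm dt}|e|^2\le L_f|y-x||e|+\ip{\zeta}{\pi-x}-\lambda|\eta-\zeta|^2.
\]
Applying \eqref{eq:local} to each $\xi(t-\delta)$ gives $\ip{\zeta}{\pi-x}\le b\,(1+|\pi-x|/R)$. Also, $|\pi-x|\le|y-x|\le|e|+M\lambda$. As $R\ge\lambda$, we obtain
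\[
\frac12\frac{\mathrm d}{\mathrm dt}|e|^2\le L_f|e|^2+\Big(L_fM\lambda+\frac bR\Big)|e|+(1+M)b.
\]
The Gronwall estimate \eqref{eq:gronwall} completes the proof.
\end{proof}

\begin{remark}
Assumption~\ref{a:S} alone gives $\beta_\infty(s,\delta)\le M(L_s+M)\delta$. With $R=\infty$, Lemma~\ref{lem:stab} thus recovers the known order $\sqrt\lambda$ under Assumptions~\ref{a:f} and~\ref{a:S}.
\end{remark}

\begin{lemma}\label{lem:cons}
Let Assumptions~\ref{a:f}--\ref{a:defect} hold, and set $I(\delta):=(D_\delta g,D_\delta x)$. For all $\delta,R\in(0,\infty)$,
\[
\int_0^T\beta_R(s,\delta)\dd s\le C(\delta+R)^2+I(\delta).
\]
\end{lemma}

\begin{proof}
Let $r=M\delta+R$, and let $z$ be as in the definition of $\beta_R(s,\delta)$. The chord from $(s-\delta,x(s-\delta))$ to $(s+\delta,z)$ is admissible for $(s,x(s),r)$. At its midpoint, \eqref{eq:chord} gives
\[
\ip{\xi(s)}{z+x(s-\delta)-2x(s)}\le2M\Delta_S(s,x(s),r).
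\]
With $c(s):=D_\delta x(s)-D_\delta x(s-\delta)$, it follows that
\[
\beta_R(s,\delta)\le2M\Delta_S(s,x(s),r)-\ip{\xi(s)}{c(s)}.
\]
The first term has integral at most $Cr^2$ by Assumption~\ref{a:defect}. For the second, recall that $\xi=g-\dot x$ almost everywhere on $\R$. We have $(\dot x,c)=0$ by \eqref{eq:sym}, and $-(g,c)=I(\delta)$ by a change of variables.
\end{proof}

\begin{lemma}\label{lem:I}
Under Assumptions~\ref{a:f}--\ref{a:time}, $I(\delta)\le C(\delta^2+\delta^{2\sigma})$ for all $\delta>0$.
\end{lemma}

\begin{proof}
In case (a), $\Var(g;\R)\le HM+L_fMT+2M$. Since $|D_\delta x|\le M\delta$ and $\int_\R|D_\delta g|\le\delta\Var(g;\R)$, we get $I(\delta)\le C\delta^2$. Case (b) is proved in \ref{app:holder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Choose $R=\lambda^\sigma\ge\lambda$. Lemmas~\ref{lem:cons} and~\ref{lem:I} give $Q\le C\lambda^{2\sigma}$, and Lemma~\ref{lem:stab} then gives $\max|y-x|\le C\lambda^\sigma$. Undoing the normalization,
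\[
\max_{[0,T]}|y-x|\le C(1+|x_0|)\lambda^\sigma.
\]
This implies \eqref{eq:main}. The assertion for definable data follows from Theorem~\ref{thm:tame}.

The function $\dist(\cdot,S(t))$ is $1$-Lipschitz and vanishes $\mu_t$-almost everywhere. Hence
\[
W_1(\mu_t,\mu_t^\lambda)\ge\lambda\int|\eta(t)|\dd\mu_0(x_0).
\]
For each $x_0$, the function $\int_0^t\eta=x_0-y(t)+\int_0^tf(s,y(s))\dd s$ converges uniformly to $\int_0^t\xi$. Lower semicontinuity of the variation gives $\liminf\int_0^T|\eta|\ge\int_0^T|\xi|$, and Fatou's lemma yields \eqref{eq:lower}. If $\Xi=0$, then $x$ itself solves \eqref{eq:MY} for $\mu_0$-almost every $x_0$.
\end{proof}

\section{Time Discretization}

The convexity defect also controls the scheme \eqref{eq:step}. We sum nonnegative residuals, following the idea used by \citet{NSV00} for fixed potentials. A related residual for sweeping processes is studied by \citet{GV26}.

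\begin{theorem}\label{thm:disc}
Let Assumptions~\ref{a:f}--\ref{a:defect} and~\ref{a:time}(a) hold. There is $C$ such that, for all $N\ge1$ and all $p$ and $\mu_0$ as in Theorem~\ref{thm:reg},
\[
\max_{0\le k\le N}W_p(\mu_{t_k},\mu_k^\tau)\le C\,m_p(\mu_0)\,\tau.
\]
In particular, this holds for all definable data that satisfy Assumptions~\ref{a:f} and~\ref{a:S}.
\end{theorem}

\begin{proof}
As in Section~\ref{sec:reg}, we may assume $|x_0|\le1$. We run the scheme for one additional step, and set
\[
g_k:=f(t_k,x_k),\qquad u_k:=\frac{x_{k+1}-x_k}{\tau},\qquad v_k:=g_k-u_k\in\cN_{S(t_{k+1})}(x_{k+1})
\]
for $0\le k\le N$. These vectors and the points $x_k$ are bounded by $M$ (\ref{app:bounds}). Let $w$ be the piecewise affine interpolant of the $x_k$, and put
\[
\bar w(t):=P_{S(t)}w(t),\qquad d(t):=\Delta_S(t,w(t),2M\tau).
\]
Assumption~\ref{a:defect} gives $\int_0^Td\le C\tau^2$.

\emph{(1) The residual.} Let $t=t_{k+1}-\theta\tau$, with $k<N$ and $0<\theta<1$. The point $(t,w(t))$ lies on the chord from $(t_k,x_k)$ to $(t_{k+1},x_{k+1})$, so $|w-\bar w|\le\min\{d,M\tau\}$.

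Let $z\in S(t)$ with $|z-\bar w|\le M\tau$. The chord from $(t,z)$ to $(t_{k+2},x_{k+2})$ is admissible for $(t,w(t),2M\tau)$. At time $t_{k+1}$ it passes through $(z+\theta x_{k+2})/(1+\theta)$, so \eqref{eq:chord} gives
\[
\ip{v_k}{z-x_{k+1}}+\theta\tau\ip{v_k}{u_{k+1}}\le2Md.
\]
Since $w=x_{k+1}-\theta\tau u_k$, we obtain
\begin{equation}\label{eq:res}
\ip{v_k}{z-\bar w}\le b(t):=3Md(t)+\theta\tau\ip{v_k}{u_k-u_{k+1}}.
\end{equation}
The choice $z=\bar w$ shows that $b\ge0$.

\emph{(2) Summation.} We have
\begin{align*}
\ip{v_k}{u_k-u_{k+1}}&=\ip{v_k}{v_{k+1}-v_k}+\ip{v_k}{g_k-g_{k+1}}\\
&\le\tfrac12\big(|v_{k+1}|^2-|v_k|^2\big)+M|g_{k+1}-g_k|.
\end{align*}
The first term telescopes, and $\sum_{k<N}|g_{k+1}-g_k|\le HM+L_fMT$. The integral of $\theta\tau$ over each step is $\tau^2/2$, so $\int_0^Tb\le C\tau^2$. Assumption~\ref{a:time}(a) also shows that $a(t):=|g_k-f(t,w(t))|$ satisfies $\int_0^Ta\le C\tau$.

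\emph{(3) The error.} Let $e=w-x$, so that $\dot e=g_k-f(t,x)-v_k+\xi$. Normality of $\xi$ gives $\ip{\xi}{e}\le Md$. By \eqref{eq:local}, \eqref{eq:res} and $|x-\bar w|\le|e|$,
\[
\ip{v_k}{x-w}\le b\,(1+|e|/\tau)+Md.
\]
Consequently,
\[
\frac12\frac{\mathrm d}{\mathrm dt}|e|^2\le L_f|e|^2+\Big(a+\frac b\tau\Big)|e|+b+2Md.
\]
Estimate \eqref{eq:gronwall} gives $\max|e|\le C\tau$. Undoing the normalization proves the theorem.
\end{proof}

Both $W_p(\mu_k^\tau,\mu_{k+1}^\tau)$ and $W_p(\mu_t,\mu_{t_k})$, for $t\in[t_k,t_{k+1}]$, are at most $Mm_p(\mu_0)\tau$. The piecewise constant and geodesic interpolations considered by \citet{CTH24} therefore converge with order one in $W_2$, uniformly in time.

\section{Examples}

\subsection{Optimality of the Regularization Exponents}

By \eqref{eq:lower}, the exponent $\sigma=1$ cannot be improved. The next result treats the smaller exponents, and shows that Assumption~\ref{a:defect} cannot be omitted.

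\begin{proposition}\label{prop:sharp}
Let $0\le\alpha<1/2$, and let $k\ge1$ be an integer. There is a planar system satisfying Assumptions~\ref{a:f} and~\ref{a:S}, with $S$ semialgebraic, $f=f(t)$ $\alpha$-H\"older (bounded if $\alpha=0$) and $\mu_0=\delta_0$, such that
\[
\sup_{t\in[0,T]}W_1(\mu_t,\mu_t^\lambda)\ge c\,\lambda^{\frac12+\alpha+\frac1{2k}}
\]
for some $c>0$ and all small $\lambda$. The same bound holds for a system with $f=0$ and a moving triangle satisfying Assumption~\ref{a:S}.
\end{proposition}

\begin{proof}
Put $a=2k(1+\alpha)$, $b=2k-1$ and $m=k+a-b=k+1+2k\alpha$. On $[0,1]$, take
\[
S(t)=\{z:0\le z_1\le1,\ |z_2|\le t^kz_1\},\qquad f=(0,\dot U),\qquad U(t)=t^a\sin(t^{-b}),
\]
with $U(0)=0$. Then $|\dot U|\le Ct^{2k\alpha}$ and $|\ddot U|\le Ct^{2k(\alpha-1)}$. For $s<t$, use the first bound if $t-s\ge t^{2k}/2$, and the second otherwise. This gives $|\dot U(t)-\dot U(s)|\le C(t-s)^\alpha$.

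Since $0\in S(t)$, both $|x(t)|$ and $|y(t)|$ are at most $\int_0^t|f|$, and $|P_{S(t)}y|\le|y|$. We work on an initial time interval, independent of $\lambda$, on which these norms are less than one. There, $\xi$ and $\eta$ belong to the cone generated by $(-t^k,\pm1)$. In particular, the coordinates $x_1$ and $y_1$ are nondecreasing.

\emph{(1) The exact trajectory.} We have $\dot x_1\ge t^k|\dot U-\dot x_2|$, and so
\[
x_1(t)\ge(t/2)^k\Var(U-x_2;[t/2,t]).
\]
Suppose that $t^kx_1(t)\le\frac12(t/2)^a$. Then $|x_2|\le\frac12(t/2)^a$ on $[t/2,t]$. For small $t$, the factor $\sin(s^{-b})$ passes between $1$ and $-1$ at least $t^{-b}/4$ times on this interval. Each passage contributes at least $(t/2)^a$ to the variation, and hence $x_1(t)\ge2^{-k-a-2}t^m$. In the opposite case, $x_1(t)\ge2^{-a-1}t^{m-1}$. Thus $x_1(t)\ge c_0t^m$ for all small $t$, with $c_0=2^{-k-a-2}$.

\emph{(2) The regularized trajectory.} Let $t>0$ and $\eta\ne0$. The projection of $y$ is not the apex, because otherwise $y_1=\lambda\eta_1<0$. It therefore lies on exactly one of the two sides through the apex, and its second coordinate has the sign of $\eta_2$. It follows that, whether or not $\eta$ vanishes,
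\[
\dot y_1=t^k|\eta_2|,\qquad\eta_2=h(t)y_2,\qquad0\le h\le1/\lambda.
\]
The function $y_2-U$ solves $\dot u=-hu-hU$ with $u(0)=0$. Hence $|y_2(t)-U(t)|\le\max_{[0,t]}|U|\le t^a$. Therefore $|y_2(t)|\le2t^a$ and
\[
y_1(t)\le2t^{k+a+1}/\lambda=2t^{m+2k}/\lambda.
\]

\emph{(3) Comparison.} At the time $t$ defined by $\lambda=4t^{2k}/c_0$, we get $x_1(t)-y_1(t)\ge c_0t^m/2$. This is the claimed bound. For the last assertion, subtract $(0,U(t))$ from $S(t)$, $x(t)$ and $y(t)$. This removes the drift and leaves the error unchanged.
\end{proof}

Since $k$ is arbitrary, the exponent $1/2+\alpha$ in Theorem~\ref{thm:reg} is optimal for $0<\alpha<1/2$. The case $\alpha=0$ shows that no exponent above $1/2$ holds under Assumptions~\ref{a:f} and~\ref{a:S} alone, even when $f=0$.

\subsection{Optimality for Time Stepping}

Let $f=0$, $S(t)=\{s(\cos t,\sin t):|s|\le1\}$ and $\mu_0=\delta_{(1,0)}$. On $[0,T]$, this moving set is definable using restricted analytic functions. The exact trajectory is $x(t)=(\cos t,\sin t)$, whereas $x_k=(\cos\tau)^kx(t_k)$. Thus
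\[
W_p(\mu_T,\mu_N^\tau)=1-(\cos\tau)^N\sim T\tau/2,
\]
and the order in Theorem~\ref{thm:disc} is attained.

\section{Conclusion}

We proved that, for semialgebraic and definable data, both the Moreau-Yosida regularization and the time-stepping scheme approximate the evolution of measures with the optimal order one. The only property of the moving set needed beyond Lipschitz continuity and convex values is an averaged bound on its chords, and definability implies that bound. Two questions remain. At the borderline regularity $\alpha=1/2$, Theorem~\ref{thm:reg} gives every order below one, but it does not decide whether order one holds. Also, our proof does not give the explicit dependence of the constants on the degrees of the data.

\appendix

\section{A priori bounds and a Gronwall estimate}\label{app:bounds}

Let $|x_0|\le1$. By Assumption~\ref{a:S}, $\ip{\xi(t)}{x(t-\varepsilon)-x(t)}\le L_s\varepsilon|\xi(t)|$ for $\varepsilon>0$. Hence $-\ip{\xi}{\dot x}\le L_s|\xi|$ almost everywhere, which gives $|\xi|\le|f(t,x)|+L_s$. For the scheme,
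\[
\tau|v_k|=\dist(x_k+\tau g_k,S(t_{k+1}))\le\tau(|g_k|+L_s).
\]
Thus $|\dot x|\le2L_f(1+|x|)+L_s$ and $|u_k|\le2L_f(1+|x_k|)+L_s$. Since $(N+1)\tau\le2T$, the continuous and discrete Gronwall lemmas give a common bound $M=M(L_f,L_s,T)$.

Next, suppose that $e$ is absolutely continuous, $e(0)=0$, and
\[
\frac12\frac{\mathrm d}{\mathrm dt}|e|^2\le L_f|e|^2+a|e|+b
\]
with integrable $a,b\ge0$. Then $E:=\max_t\exp(-L_ft)|e(t)|$ satisfies $E^2\le2E\int_0^Ta+2\int_0^Tb$. Therefore
\begin{equation}\label{eq:gronwall}
\max_{[0,T]}|e|\le\exp(L_fT)\Big(2\int_0^Ta+\Big(2\int_0^Tb\Big)^{1/2}\Big).
\end{equation}

\section{Proof of Lemma~\ref{lem:I} for H\"older drifts}\label{app:holder}

We estimate $I$ together with the second differences of $x$. The dyadic iteration below is the one behind Marchaud's inequality. For fractional time regularity with a fixed potential, compare \citet{Sav96}.

For $\delta\ge1$ we have $I(\delta)\le2M^2T\delta\le C\delta^2$, so let $\delta\le1$. The function $g$ is $\alpha$-H\"older on $[0,T]$. Let $\tilde g$ be its continuous extension that is affine on $[-1,0]$ and $[T,T+1]$ and vanishes outside $(-1,T+1)$. Then $\|D_\delta\tilde g\|\le C\delta^\alpha$. Set
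\[
J(\delta):=(D_\delta\tilde g,D_\delta x),\qquad Y(\delta):=\|D_\delta^2x\|.
\]
Note that $Y(\delta)\le C\delta$. The integrands of $I$ and $J$ are $O(\delta)$ and differ on a set of measure at most $2\delta$, so $|I-J|\le C\delta^2$.

For any $u$, the functions $D_{2\delta}u$ and $D_\delta^2u$ are the sum and the difference of $D_\delta u(\cdot+\delta)$ and $D_\delta u$. The parallelogram identity therefore gives
\begin{align}
4J(\delta)&=J(2\delta)+(D_\delta^2\tilde g,D_\delta^2x)\le J(2\delta)+C\delta^\alpha Y(\delta),\label{eq:Jrec}\\
Y(\delta)^2&=4\|D_\delta x\|^2-\|D_{2\delta}x\|^2.\label{eq:Yid}
\end{align}

Let $c(s):=2x(s-\delta)+x(s+2\delta)-3x(s)=D_{2\delta}x(s)-2D_\delta x(s-\delta)$. Differentiating \eqref{eq:Yid} and using \eqref{eq:sym}, we find
\[
\tfrac14(Y^2)'(\delta)=2(\dot x,D_\delta x)-(\dot x,D_{2\delta}x)=-(\dot x,c)=(\xi,c)-(g,c).
\]
Apply \eqref{eq:chord} at time $s$ to the chord from $(s-\delta,x(s-\delta))$ to $(s+2\delta,x(s+2\delta))$. This gives $\ip{\xi(s)}{c(s)}\le3M\Delta_S(s,x(s),2M\delta)$, and so $(\xi,c)\le C\delta^2$ by Assumption~\ref{a:defect}. Since $|c|\le4M\delta$ and $c$ vanishes outside $[-2\delta,T+\delta]$, replacing $g$ by $\tilde g$ changes $(g,c)$ by at most $C\delta^2$. Finally, $c(\cdot+\delta)=D_\delta(3D_\delta x+D_\delta^2x)$, so
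\[
-(\tilde g,c)=3J(\delta)+(D_\delta\tilde g,D_\delta^2x).
\]
Altogether,
\begin{equation}\label{eq:Yrec}
\tfrac14(Y^2)'(\delta)\le C\delta^2+3J(\delta)+C\delta^\alpha Y(\delta).
\end{equation}

Let $\nu=\min\{\alpha,1/2\}$, so that $2\sigma=1+2\nu$. For $\varepsilon>0$, put
\[
\phi(\delta):=\delta^{1+\nu}+\varepsilon\delta,\qquad\Gamma:=\sup_{0<\delta\le1}Y(\delta)/\phi(\delta)<\infty.
\]
Let $l$ be the least integer with $2^l\delta>1$. Then $4^{-l}J(2^l\delta)\le C\delta^2$. Since $\alpha\ne1/2$, summing geometric series gives
\[
\sum_{j=0}^{l-1}4^{-j}(2^j\delta)^{1+\nu+\alpha}\le C\delta^{1+2\nu},\qquad\sum_{j=0}^{l-1}4^{-j}(2^j\delta)^{1+\alpha}\le C\delta^{1+\nu}.
\]
Iterating \eqref{eq:Jrec} $l$ times, we therefore obtain
\begin{equation}\label{eq:Jfin}
J(\delta)\le C(1+\Gamma)\delta^\nu\phi(\delta).
\end{equation}
Inserting this in \eqref{eq:Yrec} and integrating from $0$ gives
\[
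Y(\delta)^2\le C(1+\Gamma)\delta^{1+\nu}\phi(\delta)\le C(1+\Gamma)\phi(\delta)^2.
\]
Hence $\Gamma^2\le C(1+\Gamma)$, and $\Gamma$ is bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ in \eqref{eq:Jfin} yields $J(\delta)\le C\delta^{2\sigma}$, which proves the lemma. \qed

\end{document}
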